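# Smooth Locally Conic Parameterizations Can Give the Wrong Likelihood Ratio Limit for Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract:** A locally conic parameterization bounds the likelihood ratio of a redundant neural network from below by a supremum over one-dimensional submodels. This paper asks whether the bound can be improved to an asymptotic equality once divergence is excluded. We consider three-layer tanh perceptrons with Gaussian noise, bounded inputs, free output weights, and hidden weights in a compact convex semialgebraic set that excludes constant units and the sign symmetry. Equality holds for scalar input, and for at most five redundant units. It fails for every nonconstant target if there are at least six inputs and fourteen redundant units, and no choice of twice differentiable submodels repairs it. For a network with fifteen units whose hidden weights lie in a small ball, the standard conic formula underestimates the far tail of the limit law by an arbitrarily large factor.

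**Keywords:** Neural network, Likelihood ratio, Unidentifiability, Locally conic model, Tangent cone

## 1 Introduction

A network with redundant hidden units can approach its target in more than one way. Consider a model with two units and a target $\varphi_0=b\,s(\cdot\,;w)$ with one. We may let the output weight of the second unit tend to zero. We may also let the two units merge:

$$\tfrac b2 s(\cdot\,;w+tu)+\tfrac b2 s(\cdot\,;w-tu)=\varphi_0+\tfrac b2t^2\,\partial_u^2s(\cdot\,;w)+O(t^4). \tag{1}$$

The locally conic parameterization of Fukumizu ([11], [12]), which adapts a method of Dacunha-Castelle and Gassiat ([6]), uses only paths of the first kind. In this example nothing is lost. The direction $\partial_u^2s$ is the limit of $2\{s(\cdot\,;w+tu)-s(\cdot\,;w)-t\,\partial_us(\cdot\,;w)\}/t^2$, and these functions are tangent to paths of the first kind.

Write $L_n$ for the log likelihood ratio and $U_n(\alpha)$ for the normalized score of the path with index $\alpha$. Eq.(10) of [11] expresses $\sup L_n$ as $\sup_\alpha\{\frac12U_n(\alpha)^2+o_p(1)\}$, and is used there to prove divergence when the weights are unbounded. With bounded hidden weights, it is natural to expect that the remainder can be taken outside:

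$$2\sup_\theta L_n(\theta)=\sup_\alpha U_n(\alpha)^2+o_p(1). \tag{2}$$

We call eq.(2) the *conic formula*. Liu and Shao ([13]) and, for regression, Rynkiewicz ([14]) express the limit of the left hand side through the set of all limiting directions of the model. For nonnegative output weights, [14] describes this set by derivatives of order at most two. These results do not decide whether the conic directions are dense in it when the output weights have both signs.

This paper shows that they need not be. Let the model have $m$ inputs and $H$ units, and let the target have $K<H$ units. Under the assumptions of Section 2, we prove the following.

- Eq.(2) holds if $K=0$, $m=1$, or $H-K\le5$ (Theorem 2).
- It fails if $K\ge1$, $m\ge6$ and $H-K\ge14$. It then also fails for every other family of twice differentiable submodels (Theorem 3, the main result).
- For $(m,K,H)=(6,1,15)$ and a small domain of hidden weights, the ratio of the far tails of the two limit laws is arbitrarily large (Theorem 4).

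The question has a counterpart in algebraic geometry. The analogue of the conic directions forms one component of the tangent cone of a secant variety ([5]), and describes the whole cone for sufficiently positive embeddings of curves ([9]). We construct a further real piece of full dimension. The numbers six and fourteen were suggested by a computer-assisted theorem of Bertone, Cioffi and Roggero ([2]): over an algebraically closed field of characteristic zero, graded Gorenstein algebras with Hilbert function $(1,7,7,1)$ are limits of sixteen points. We need real points and a rigidity property, and give a direct proof that can be checked by hand.

## 2 Locally Conic Models and Tangent Cones

Let $s(x;w)=\tanh(a^Tx+c)$, where $x\in\mathbb R^m$, $w=(a,c)\in\mathbb R^p$ and $p=m+1$. The model $\mathcal M$ and the target are

$$\varphi(x;\theta)=\sum_{j=1}^Hb_js(x;w_j)+d,\qquad \varphi_0(x)=\sum_{k=1}^Kb_k^0s(x;w_k^0)+d^0, \tag{3}$$

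with $w_j\in W$ and $b_j,d\in\mathbb R$. The following assumptions are in force throughout.

1. $W$ is a compact convex semialgebraic set, such as a ball or a box, on which the first coordinate of $a$ is positive.
2. $K<H$, the $b_k^0$ are nonzero, and the $w_k^0$ are distinct interior points of $W$.
3. The data $(X_i,Y_i)$ are i.i.d. with $Y_i=\varphi_0(X_i)+\varepsilon_i$. The input has a density $q$ with bounded support, and $\varepsilon_i\sim N(0,1)$ is independent of $X_i$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(q)$, and compare three closed cones in this space.

The *tangent cone* $\mathcal T$ consists of all limits of $(\varphi_n-\varphi_0)/\beta_n$ with $\varphi_n\in\mathcal M$ and $\beta_n\downarrow0$.

The cone $\mathcal C$ is the closure of the set of functions

$$\eta_0+\sum_{k=1}^K\{\eta_ks(\cdot\,;w_k^0)+\xi_k^T\nabla_ws(\cdot\,;w_k^0)\}+\sum_{j=K+1}^H\eta_js(\cdot\,;w_j), \tag{4}$$

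with arbitrary real coefficients and $w_j\in W$. It is the closed cone generated by the tangent vectors of the submodels in eq.(15) of [11].

Finally, we call $v$ a *regular direction* if there are $\varphi_\beta\in\mathcal M$ with

$$\|\varphi_\beta-\varphi_0-\beta v\|=o(\beta^{3/2})\qquad(\beta\downarrow0), \tag{5}$$

and let $\mathcal R$ be the closure of the set of regular directions. If the submodels of a locally conic parameterization are twice differentiable curves in $L^2(q)$, their tangent vectors lie in $\mathcal R$. In particular, $\mathcal C\subset\mathcal R\subset\mathcal T$.

It is convenient to regard a network as a measure on $W$. For a distribution $T$ supported in $W$, put $f_T(x)=T(s(x;\cdot))$. Thus $\varphi_0=f_{\nu_0}+d^0$ with $\nu_0=\sum_kb_k^0\delta_{w_k^0}$. Set $M=4H$, and let $\|\cdot\|_*$ be the norm dual to the $C^{pM+1}$ norm on $\mathbb R^p$. Let $\mathcal A$ be the closure, in this norm, of the signed measures on $W$ with at most $M$ atoms. Define the moment vector

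$$\operatorname{mom}T=(T(w^\gamma))_{\gamma\in\{0,\dots,M-1\}^p}.$$

**Lemma 1.** *(a) Elements of $\mathcal A$ have finite support, closed bounded subsets of $\mathcal A$ are compact, and $\|T\|_*\asymp|\operatorname{mom}T|$ on $\mathcal A$. This part holds for any compact $W$.*

*(b) If $T$ has finite support in $W$ and $f_T+d=0$, then $T=0$ and $d=0$. Moreover, $\|f_T+d\|\asymp\|T\|_*+|d|$ on $\mathcal A\times\mathbb R$.*

*Proof.* (a) Let $\mu$ have at most $M$ atoms. Interpolate a smooth $g$ on the product grid formed by their coordinates. By Newton's divided difference formula, the interpolant has degree less than $M$ in each variable, and its coefficients are $O(\|g\|_{C^{pM}})$ uniformly in the grid. Hence

$$|\mu(g)|\le C|\operatorname{mom}\mu|\,\|g\|_{C^{pM}},$$

where the norm is taken on a box containing $W$. This gives one inequality between the norms, and the other is obvious. It also gives compactness, by the Arzelà–Ascoli theorem. Passing to a subsequence along which the atoms converge shows that limits have finite support.

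(b) Suppose $T\ne0$ has support $\{w_1,w_2,\dots\}$. The part of $T$ at $w_j$ contributes $\sum_{i\le o_j}P_{ji}(x)\tanh^{(i)}(a_j^Tx+c_j)$ to $f_T$, with polynomials $P_{ji}$ and $P_{jo_j}\ne0$. By analyticity, $f_T+d$ vanishes on $\mathbb R^m$. Restrict it to a generic line nearly parallel to the first axis. The arguments become distinct affine functions $\lambda_jt+\kappa_j$ with $\lambda_j>0$, and no $P_{jo_j}$ vanishes identically. Let $\lambda_1$ be a largest slope.

For each odd prime $\ell$, the point $t_\ell=(\sqrt{-1}\,\pi\ell/2-\kappa_1)/\lambda_1$ is a pole of the first unit. If two such points were poles of another unit $j$, then $\kappa_j/\lambda_j=\kappa_1/\lambda_1$ and $\lambda_j/\lambda_1$ would be an integer. The two affine functions would then coincide. Thus infinitely many $t_\ell$ are poles of the first unit only. The polynomial $P_{1o_1}$ must vanish at all of them, a contradiction. The norm equivalence follows from (a) by compactness and homogeneity. $\square$

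By Lemma 1, each of our cones is the direct sum of the constants and a cone of distributions. We denote the latter by $\mathcal C^\circ\subset\mathcal R^\circ\subset\mathcal T^\circ$. They are defined in the same way, with $\nu_0$ in place of $\varphi_0$ and measures with at most $H$ atoms in place of networks. Differences of elements of $\mathcal T^\circ$ belong to $\mathcal A$. Therefore $\operatorname{mom}$ is a bi-Lipschitz embedding of $\mathcal T^\circ$, and we identify $\mathcal T^\circ$ with its image.

The *frontier* $\bar E\setminus E$ of a nonempty semialgebraic set $E$ has smaller dimension than $E$ ([3], Section 2.8). Apply this to

$$E=\{(\operatorname{mom}(\nu-\nu_0)/\beta,\ \beta)\mid \beta>0,\ \nu\text{ has at most }H\text{ atoms in }W\}.$$

Since $\mathcal T^\circ\times\{0\}=\bar E\cap\{\beta=0\}$, the set $\mathcal T^\circ$ is semialgebraic, and

$$\dim\mathcal T^\circ\le H(p+1). \tag{6}$$

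As in Drton ([8]), the curve selection lemma applied to $E$ shows that every $v\in\mathcal T$ admits networks $\varphi_\beta=\varphi_0+\beta v+o(\beta)$ for all small $\beta>0$.

## 3 Likelihood Ratio and the Conic Formula

Put $U_n(v)=n^{-1/2}\sum_i\varepsilon_iv(X_i)$, and let $G$ be the centered Gaussian process with covariance $\langle u,v\rangle$. For a nonzero closed cone $\mathcal K\subset\mathcal T$, define

$$\Lambda_n(\mathcal K)=\sup_{v\in\mathcal K,\ \|v\|=1}U_n(v)_+^2,\qquad \Lambda(\mathcal K)=\sup_{v\in\mathcal K,\ \|v\|=1}G(v)_+^2,$$

where $y_+=\max(y,0)$. The supremum on the right hand side of eq.(2) is $\Lambda_n(\mathcal C)$.

The next theorem reduces our problem to geometry. Its first assertion is the known expansion of [13] and [14], which we verify in the present setting.

**Theorem 1.** *We have $2\sup_\theta L_n(\theta)=\Lambda_n(\mathcal T)+o_p(1)$, and $(\Lambda_n(\mathcal K),\Lambda_n(\mathcal T))$ converges in law to $(\Lambda(\mathcal K),\Lambda(\mathcal T))$. If $\mathcal K\ne\mathcal T$, then*

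$$\operatorname{Prob}\big(\Lambda(\mathcal K)<t<\Lambda(\mathcal T)\big)>0\qquad\text{for every }t>0. \tag{7}$$

*Proof.* Let $S$ be the set of unit vectors of the form $f_T+d$ with $T\in\mathcal A$. By Lemma 1, $S$ is compact. For every $j$, it is also bounded in $C^j$ on a ball containing the support of $q$. The entropy bounds for smooth classes ([15], Section 2.7) imply that $\{\varepsilon v(x)\mid v\in S\}$ is Donsker and $\{v^2\mid v\in S\}$ is Glivenko–Cantelli. This gives the convergence in law, with $G$ continuous on $S$.

For a network $\varphi_0+\tau v/\sqrt n$ with $\tau\ge0$ and $v\in S$, we have, uniformly,

$$2L_n=2\tau U_n(v)-\tau^2(1+o_p(1)).$$

Thus $L_n\ge0$ forces $\tau=O_p(1)$. By compactness, the directions of such networks lie within $o_p(1)$ of $S\cap\mathcal T$. Asymptotic equicontinuity then gives $2\sup L_n\le\Lambda_n(\mathcal T)+o_p(1)$. For the reverse inequality, take a finite net of $S\cap\mathcal T$, evaluate the path $\varphi_\beta$ of each member $v$ at $\beta=U_n(v)_+/\sqrt n$, and refine the net.

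If $v_*\in\mathcal T\setminus\mathcal K$ is a unit vector, then $\kappa=\sup_{v\in S\cap\mathcal K}\langle v_*,v\rangle_+<1$. Choose $\tau$ with $\kappa\tau<\sqrt t<\tau$. The function $v\mapsto\tau\langle v_*,v\rangle$ belongs to the Cameron–Martin space of $G$, and hence to the support of its law in $C(S)$. This proves eq.(7). $\square$

Eq.(2) is therefore equivalent to $\mathcal C=\mathcal T$. We first give a range in which it is true.

**Theorem 2.** *If $K=0$, $m=1$, or $H-K\le5$, then $\mathcal C=\mathcal T$, and the conic formula (2) holds.*

Define the *rank* of $T$ as the rank of the bilinear form $(g,h)\mapsto T(gh)$ on polynomials. A limit of measures with $\ell$ atoms has rank at most $\ell$. The next lemma uses two known devices: deformation of commuting matrices (see [1]) and splitting off a square (see [4]). Real deformations of planar algebras go back to Damon and Galligo ([7]).

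**Lemma 2.** *Let $T$ be supported at $0\in\mathbb R^p$ and have rank at most $\ell$, where $\ell\ge2$. Assume $p\le2$ or $\ell\le7$. Then $T$ is a limit, on every polynomial, of sums of a distribution of order at most one at $0$ and $\ell-2$ atoms whose locations tend to $0$.*

*Proof.* It suffices to prove the following splitting property. If $T$ has rank $k$ with $2\le k\le\ell$, it is a limit of sums of two distributions, each supported at one point near $0$, whose ranks are at most $k'$ and $k''$, where $k',k''\ge1$ and $k'+k''=k$. Indeed, repeated splitting leaves $\ell-2$ atoms and one piece of rank at most two. Such a piece has order at most one, and we translate the whole sum to place it at $0$.

Let $A$ be the quotient of $\mathbb R[w]$ by the kernel of the form $T(gh)$. It is a local algebra of dimension $k$ on which this form is nondegenerate. Let $x_1,\dots,x_e$ be minimal generators of its maximal ideal $\mathfrak m$, so that $e\le p$. Write $w=P(x)$ in $A$, with a polynomial map $P$, and let $X_j$ denote multiplication by $x_j$.

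Suppose that the tuple $X$ is a limit of commuting tuples $X'$ with exactly two joint eigenvalues, both real. Then the functionals $g\mapsto T(g(P(X'))1)$ converge to $T$, and the two generalized eigenspaces give the required splitting. It remains to construct $X'$.

*Case $e\le2$.* Put $X_2=0$ if $e=1$. If $X_1$ has one Jordan block, then $X_2$ is a polynomial in $X_1$. Add $\epsilon$ to one diagonal entry of that block, and apply the same polynomial.

Otherwise, the commutant of $X_1$ modulo its radical is a product of full real matrix algebras, whose sizes add up to the number of Jordan blocks. In suitable bases, the nilpotent image of $X_2$ is strictly upper triangular. Lift a diagonal matrix unit to an element $N$ of the commutant. Then $X_2+\epsilon N$ commutes with $X_1$ and has spectrum $\{0,\epsilon\}$.

*Case $e\ge3$, $k\le7$.* The annihilator of $\mathfrak m$ is its orthogonal complement, which has dimension one. In particular $\mathfrak m^2\ne0$. The annihilator of $\mathfrak m^2$ has dimension $e+1>k/2$, so it contains some $z$ with $T(z^2)\ne0$. It follows that $z\in\mathfrak m\setminus\mathfrak m^2$, $z\mathfrak m=\mathbb Rz^2$ and $z^3=0$.

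We may thus choose the generators so that $x_1=z$ and $x_jz=0$ for $j\ge2$. The operator $Ny=T(zy)z/T(z^2)$ satisfies $NX_j=X_jN=0$ for $j\ge2$. By the determinant formula for a rank one perturbation, $X_1+\epsilon N$ has characteristic polynomial $t^{k-1}(t-\epsilon)$. $\square$

*Proof of Theorem 2.* Let $T=\lim(\nu_n-\nu_0)/\beta_n$. Along a subsequence, the locations of the $H$ atoms of $\nu_n$ converge. Since $\nu_n\to\nu_0$, each $w_k^0$ attracts $h_k\ge1$ of them. Using cutoff functions, write $T=\sum_kT^{(k)}+T'$. Here $T^{(k)}$ is supported at $w_k^0$ and has rank at most $h_k+1\le H-K+2$, while $T'$ is a limit of measures with $H-\sum_kh_k$ atoms.

Apply Lemma 2 to each $T^{(k)}$. We find that $T$ is a limit of first order distributions at the $w_k^0$ plus $\sum_k(h_k-1)+H-\sum_kh_k=H-K$ atoms in $W$. By Lemma 1, $T\in\mathcal C^\circ$. $\square$

## 4 Missing Directions of Multilayer Perceptrons

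When many units merge, their first and second order terms can cancel and leave a third derivative. We show that fifteen units produce an open set of third order directions in seven variables, and that almost all of them lie outside $\mathcal R$.

**Theorem 3.** *If $m\ge6$, $K\ge1$ and $H-K\ge14$, then $\mathcal R\ne\mathcal T$. Consequently, for every $t>0$,*

$$\liminf_{n\to\infty}\operatorname{Prob}\Big(\Lambda_n(\mathcal R)<t<2\sup_\theta L_n(\theta)\Big)>0. \tag{8}$$

*In particular, eq.(2) fails for the parameterization of [11], and for every locally conic parameterization whose submodels are twice differentiable in $L^2(q)$.*

*Remark.* Both sides of eq.(2) converge in law, and the scores form a Donsker class. The failure is thus distinct from the divergence studied in [11]. By eq.(7), the true limit has a strictly larger tail probability at every positive critical value.

We need three lemmas. The merging units will be placed according to two orthonormal bases of $\mathbb R^8$. Such configurations are classical self-associated point sets ([10]).

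**Lemma 3.** *There are orthonormal bases $(e_i)$ and $(e_i')$ of $\mathbb R^8$ such that the only symmetric trilinear form $F$ with $F(e_i,e_i,\cdot)=F(e_i',e_i',\cdot)=0$ for all $i$ is $F=0$.*

*Proof.* Extend the standard basis $e_0,\dots,e_7$ to all integer indices by $e_{i+8}=-e_i$. The shift $Ve_i=e_{i+1}$ is orthogonal, so $B=V+V^2-V^{-1}-V^{-2}$ is skew-symmetric. We claim that $e_i'=\exp(\tau B)e_i$ works for small $\tau\ne0$.

Otherwise there are forms $F$ of norm one satisfying the conditions for a sequence $\tau\to0$. With $y_i=(e_i'-e_i)/\tau$, multilinearity gives $F(e_i+e_i',y_i,\cdot)=0$ and $F(y_i,y_i,y_i)=0$. In the limit we obtain a nonzero solution of

$$F(e_i,e_i,\cdot)=0,\qquad F(e_i,Be_i,\cdot)=0,\qquad F(Be_i,Be_i,Be_i)=0\qquad(i\in\mathbb Z). \tag{9}$$

The space of complex solutions is invariant under the shift, so it contains an eigenvector. Writing $F_{ijk}=F(e_i,e_j,e_k)$, we may therefore assume

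$$F_{i-1,j-1,k-1}=zF_{ijk},\qquad z^8=-1.$$

Entries with two indices congruent modulo 8 vanish. The other 56 entries form seven shift orbits, represented by $012$, $013$, $023$, $024$, $014$, $034$ and $025$. The equations $F(e_0,Be_0,e_j)=0$ for $j=1,-1,2,-2$ read

$$\begin{aligned}(1-z)F_{012}-z^2F_{023}&=0,&(1-z)F_{012}+F_{013}&=0,\\ F_{012}-zF_{013}-z^2F_{024}&=0,&F_{023}+F_{024}-F_{012}&=0.\end{aligned}$$

Elimination gives $2(1-z^2)F_{012}=0$, so these four entries vanish. The equations for $j=3,4$, and the last equation of (9) for $i=0$, now become

$$F_{014}+zF_{025}=0,\qquad F_{014}+z^4F_{034}=0,\qquad F_{014}-F_{034}=0.$$

Since $z^4\ne-1$, the remaining three entries vanish too, a contradiction. $\square$

Let $\mathcal P_i$ be the space of polynomials of degree at most $i$ on $\mathbb R^7$. Let $J=\mathcal P_3^*$ be the space of distributions of order at most three at $0$, so that

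$$\dim J=\tbinom{10}{3}=120=15\cdot8. \tag{10}$$

Write $T=T_0+T_1+T_2+T_3$, where $T_i$ acts on the homogeneous part of degree $i$. We call $T$ *nondegenerate* if, for every linear form $l\ne0$, there is a quadratic form $Q$ with $T(lQ)\ne0$. This condition depends only on $T_3$, and holds outside a proper algebraic subset.

**Lemma 4.** *For $b\ne0$, there is a nonempty open semialgebraic set $\Omega\subset J$ of nondegenerate distributions with the following property. For every $T\in\Omega$ and small $t>0$, there are bounded $c_j(t)\in\mathbb R$ and $u_j(t)\in\mathbb R^7$ such that*

$$\Big\|\sum_{j=1}^{15}c_j(t)\,\delta_{tu_j(t)}-b\,\delta_0-t^3T\Big\|_*=O(t^4). \tag{11}$$

*Proof.* Choose linear coordinates on $\mathbb R^8$ in which the sixteen vectors of Lemma 3 are $\lambda_j(1,u_j)$ for $0\le j\le15$, with $\lambda_j\ne0$ and $u_0=0$. Every quadratic form has the same sum over the two bases, namely its trace. Hence $\sum_j\pm\lambda_j^2g(u_j)=0$ for $g\in\mathcal P_2$. After rescaling, this gives nonzero numbers $c_j$ with

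$$\sum_{j=1}^{15}c_jg(u_j)=b\,g(0)\qquad(g\in\mathcal P_2). \tag{12}$$

Consider the map $\Psi:\mathbb R^{120}\to J$ which sends fifteen weights and locations to the corresponding measure, restricted to $\mathcal P_3$. Suppose that $g\in\mathcal P_3$ annihilates the image of its derivative at $(c_j,u_j)_{j=1}^{15}$. Then $g$ and $\nabla g$ vanish at $u_1,\dots,u_{15}$. Applying eq.(12) to the quadratic polynomials $\partial_ig$ and $3g-w^T\nabla g$ shows that they vanish at $u_0$ as well. The homogenization of $g$ is thus a cubic form with zero gradient at all sixteen vectors, and $g=0$ by Lemma 3. So $\Psi$ is a local diffeomorphism.

By eq.(12), its value at this point is $b\delta_0+T_3^*$, where $T_3^*$ is purely of third order. Let $\Omega$ consist of the nondegenerate $T$ for which $T_3$ lies in a small open ball around $T_3^*$. For $T\in\Omega$ and small $t$, the inverse function theorem gives a bounded solution of

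$$\Psi(c(t),u(t))=b\delta_0+T_3+tT_2+t^2T_1+t^3T_0.$$

Multiplying the locations by $t$ multiplies the moments of degree $i$ by $t^i$. The resulting measure equals $b\delta_0+t^3T$ on $\mathcal P_3$, and Taylor's theorem gives eq.(11). $\square$

In terms of $\beta=t^3$, the remainder in eq.(11) is $O(\beta^{4/3})$. The next lemma shows that no other path with fifteen atoms can reduce it to the size required in eq.(5).

**Lemma 5.** *Let $T\in J$ be nondegenerate and $b\ne0$. There are no signed measures $\mu_\beta$ on $\mathbb R^7$ with at most fifteen atoms such that, for every polynomial $g$,*

$$\mu_\beta(g)=b\,g(0)+\beta T(g)+o(\beta^{3/2})\qquad(\beta\downarrow0).$$

*Proof.* Suppose that they exist, and let $l_1,\dots,l_7$ be the coordinate functions. By nondegeneracy, there are quadratic forms $Q_1,\dots,Q_7$ for which $(T(l_iQ_j))$ is the identity matrix. Put $y=(l_1,\dots,l_7,Q_1,\dots,Q_7)^T$. Since $T(Q_iQ_j)=0$, the matrix

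$$N=T(yy^T)=\begin{pmatrix}*&I\\ I&0\end{pmatrix}$$

is invertible.

For cubic forms $g$ and $h$, apply $\mu_\beta$ to all products of an entry of $(1,y,g)$ with an entry of $(1,y,h)$. The resulting $16\times16$ matrix has rank at most fifteen. Its first entry is $b+O(\beta)$, and $T$ annihilates forms of degree four or more. The Schur complement of the first entry is therefore

$$\begin{pmatrix}\beta N+o(\beta)&o(\beta^{3/2})\\ o(\beta^{3/2})&\mu_\beta(gh)-\beta^2T(g)T(h)/b+o(\beta^2)\end{pmatrix}.$$

This matrix is singular, and its upper left block has an inverse of size $O(1/\beta)$. Its last entry must then be $o(\beta^2)$, so that

$$T(g)T(h)=b\lim_{\beta\downarrow0}\beta^{-2}\mu_\beta(gh). \tag{13}$$

In particular, $T(g)T(h)$ depends only on the product $gh$.

Cubes span the cubic forms, so there is a linear form $l$ with $T(l^3)\ne0$. Choose a linear form $l'\ne0$ with $T(l^2l')=0$. For every quadratic form $Q$,

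$$T(l^3)\,T(l'Q)=T(l^2l')\,T(lQ)=0.$$

This contradicts nondegeneracy. $\square$

*Proof of Theorem 3.* First let $p=7$, and put $r=H-K-14$. Apply Lemma 4 with $b=b_1^0$, and translate the origin to $w_1^0$. Let $\mathcal V$ be the set of distributions

$$T=T^{(1)}+\sum_{k=2}^KT^{(k)}+\sum_{j=1}^r\eta_j\delta_{w_j}. \tag{14}$$

Here $T^{(1)}\in\Omega$, each $T^{(k)}$ with $k\ge2$ has order at most one at $w_k^0$, and $\eta_j\ne0$. The points $w_j\in W$ are distinct from each other and from the true weights.

We have $\mathcal V\subset\mathcal T^\circ$. To see this, use eq.(11) with $\beta=t^3$ for the first true unit, move the other true units linearly in $\beta$, and add the atoms $\beta\eta_j\delta_{w_j}$. This path uses $15+(K-1)+r=H$ atoms. The representation (14) is unique up to the order of the $w_j$. Hence $\mathcal V$ is semialgebraic, with

$$\dim\mathcal V=120+8(K-1)+8r=8H. \tag{15}$$

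No $T\in\mathcal V$ is a regular direction. Suppose that $\nu_\beta=\nu_0+\beta T+o(\beta^{3/2})$ has at most $H$ atoms, and take disjoint balls around the $w_k^0$ and the $w_j$. Testing with bump functions shows that, for small $\beta$, each of the $H-15$ balls not centered at $w_1^0$ contains an atom. At most fifteen atoms remain in the ball around $w_1^0$. Multiplying $\nu_\beta$ by a cutoff function for this ball gives measures that contradict Lemma 5.

It follows that $\mathcal R^\circ$ lies in the closure of $\mathcal T^\circ\setminus\mathcal V$. Thus $\mathcal R^\circ\cap\mathcal V$ lies in the frontier of $\mathcal T^\circ\setminus\mathcal V$, which has dimension less than $8H$ by eq.(6). By eq.(15), $\mathcal V\setminus\mathcal R^\circ$ is nonempty.

Now let $p>7$. Choose a linear surjection $\pi:\mathbb R^p\to\mathbb R^7$ which separates the true weights. The preceding argument uses only measures and Lemma 1(a), so it applies to the domain $\pi W$ and the measure $\pi_*\nu_0$. It gives an element $\tilde T$ of the form (14) outside the closure of the regular directions of the projected problem.

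Lift the path of $\tilde T$, using a linear right inverse of $\pi$ for the displacements and arbitrary preimages in $W$ for the added atoms. This gives $T\in\mathcal T^\circ$ with $\pi_*T=\tilde T$. By Lemma 1(a), $\pi_*$ is Lipschitz on $\mathcal T^\circ$ and maps regular directions to regular directions. Hence $T\notin\mathcal R^\circ$.

In both cases $\mathcal R\ne\mathcal T$, and eq.(8) follows from Theorem 1. $\square$

## 5 Error of the Conic Formula in Tail Probabilities

For $m=6$, the missing directions have the full dimension of the model. They can therefore affect the leading term of the tail probability. We show that they can make this term much larger than the conic formula predicts.

**Theorem 4.** *Let $m=6$, $K=1$ and $H=15$. Write $\mathcal T_\rho$ and $\mathcal C_\rho$ for the cones obtained when $W$ is the closed ball of radius $\rho$ around $w_1^0$. Then*

$$\lim_{\rho\downarrow0}\ \liminf_{t\to\infty}\ \frac{\operatorname{Prob}(\Lambda(\mathcal T_\rho)>t)}{\operatorname{Prob}(\Lambda(\mathcal C_\rho)>t)}=\infty. \tag{16}$$

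We use the following uniform covering bound ([16], Chapter 5). Consider a semialgebraic family of sets of dimension at most $k$. The part of any member inside a ball of radius $\delta$ can be covered by $C(\delta/\epsilon)^k$ balls of radius $\epsilon\le\delta$, where $C$ depends only on the family.

*Proof.* Put $D=121$ and $t=u^2$, and let $\bar\Phi$ be the standard normal tail. Fix an admissible radius $\rho_1$. The constants of Lemma 1 for $\rho_1$ serve for all $\rho\le\rho_1$. Below, the positive constants $c$ and $C$ do not depend on $\rho$, $\delta$ or $u$.

*The numerator.* The space $E=\{f_T+d\mid T\in J,\ d\in\mathbb R\}$ has dimension $D$ by Lemma 1(b). By Lemma 4, all the $\mathcal T_\rho$ contain a fixed nonempty open cone $\Gamma$ of $E$. On $E$ we have $G(v)=\langle Z,v\rangle$ for a standard normal vector $Z$. Hence $\Lambda(\mathcal T_\rho)\ge\|Z\|^2$ whenever $Z\in\Gamma$. The length and direction of $Z$ are independent, so for $u\ge1$,

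$$\operatorname{Prob}(\Lambda(\mathcal T_\rho)>u^2)\ge c\,u^{D-1}\bar\Phi(u). \tag{17}$$

*The size of $\mathcal C_\rho$.* In the coordinates $(\operatorname{mom}T,d)$, the $\mathcal C_\rho$ form a semialgebraic family of closed sets. They have dimension at most $D$, by counting the parameters in eq.(4). The distributions in $\mathcal C_0=\bigcap_{\rho>0}\mathcal C_\rho$ are supported at $w_1^0$. The elements of $\mathcal C_0$ of the form (4) thus lie in a space of dimension nine. All others lie in the frontier of the set (4) for the radius $\rho_1$. Therefore $\dim\mathcal C_0\le D-1$.

Fix a small $\delta>0$. Cover $\{v\in\mathcal C_0\mid\|v\|\le2\}$ by $C\delta^{-(D-1)}$ open balls of radius $\delta$. By compactness, they also cover $\{v\in\mathcal C_\rho\mid\|v\|\le2\}$ for all sufficiently small $\rho$. The uniform covering bound then shows that an $\epsilon$-separated subset of the latter set has at most $C\delta\epsilon^{-D}$ elements, for small $\epsilon$.

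An $\epsilon$-separated set of unit vectors stays separated when we adjoin its multiples by $1+\epsilon,1+2\epsilon,\dots$, up to 2. It therefore has at most $C\delta\epsilon^{-(D-1)}$ elements. For large $u$, the unit vectors of $\mathcal C_\rho$ are thus covered by $C\delta u^{D-1}$ caps of radius $1/u$.

*The denominator.* Consider one cap, with center $v_0$, and put

$$\zeta=\sup_vG(v-\langle v,v_0\rangle v_0)\ge0,$$

where $v$ ranges over the unit vectors of $\mathcal C_\rho$ in the cap. The variable $\zeta$ is independent of $G(v_0)$. The index set has covering numbers at most $C(u\epsilon)^{-D}$ for $\epsilon\le1/u$. Chaining ([15], Section 2.2) gives $\operatorname{Prob}(u\zeta>y)\le Ce^{-cy^2}$.

On the cap, $G(v)\le G(v_0)_++\zeta$. Also $\bar\Phi(u-y)\le e^{2uy}\bar\Phi(u)$ for $y\ge0$ and $u\ge1$, since the normal hazard rate is at most $2u$ on $(-\infty,u]$. The probability that $G$ exceeds $u$ on the cap is consequently at most

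$$\bar\Phi(u)\,\mathbb E[e^{2u\zeta}]+\operatorname{Prob}(\zeta>u)\le C\bar\Phi(u).$$

Summing over the caps, we obtain for large $u$

$$\operatorname{Prob}(\Lambda(\mathcal C_\rho)>u^2)\le C\delta\,u^{D-1}\bar\Phi(u). \tag{18}$$

Since $\delta$ is arbitrary, eqs.(17) and (18) prove the theorem. $\square$

## 6 Discussion

The divergence results of [11] and [12] use submodels only to bound the likelihood ratio from below, and are unaffected by our example. Theorem 3 shows that this method cannot in general be sharpened to an exact limit law, even with bounded hidden weights. A test that takes its critical value from the conic limit is then asymptotically anti-conservative. Theorem 4 shows that no factor depending only on the size of the network corrects the far tail. It does not estimate the error at conventional significance levels.

The obstruction is a matter of smoothness. Every tangent direction is reached by a path that is differentiable at $\beta=0$. For $m=6$, a set of directions of full dimension admits the remainder $O(\beta^{4/3})$ but not $o(\beta^{3/2})$. These paths have bounded output weights, so the phenomenon is not caused by parameters escaping to infinity.

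We do not claim that the example is the smallest possible. By Theorems 2 and 3, the least input dimension for which the conic formula can fail is between 2 and 6, and the least number of redundant units is between 6 and 14. The exact values remain open.
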